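# What Unawareness Costs in a Logistic Model: Sharp Worst-Case Bounds With and Without Retraining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness through Unawareness can be implemented by deleting the protected attribute from a fitted model, or by fitting the model again without it. Höltgen and Oliver prove an accuracy guarantee for the first procedure and run experiments on the second. We determine how far such guarantees can be improved at the population level, for bounded features and labels that follow a logistic model with additive group offsets. For any number of groups, we find the exact worst-case accuracy loss of the best unaware classifier. Deleting the offsets and adjusting the intercept achieves it. Retraining can be far worse. For two groups, one with share $\pi\le 1/4$ and logit penalty $c$, the unavoidable loss is at most $c\pi/2$, whereas the guarantee for retraining is $c(\pi+\sqrt\pi)/4$, and its coefficient of $c$ cannot be lowered. Under a rank condition and a positive density of predictions at the threshold, one added irrelevant feature can make retraining change a fraction of order $\pi^{1/3}$ of all decisions as $\pi\to0$. We determine the optimal constant.

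## 1 Introduction

Organisations that base decisions on predictive models are often expected not to use attributes such as gender or race. This practice is called *Fairness through Unawareness* (FtU), and a common objection is that it sacrifices accuracy. Höltgen and Oliver [1] contest this objection. They argue that an unaware model is often one of many almost equally accurate models, and a less discriminatory one.

Their argument for logistic regression (LR) involves two different unaware models. Their Proposition 6 concerns *deletion*, where the coefficient of the protected attribute is set to zero. Their experiments concern *retraining*, where all coefficients are fitted again. They regard deletion as a naïve baseline, because the remaining coefficients were chosen for use alongside the deleted one.

This raises two questions. What is the best guarantee that any unaware classifier can offer, given the group shares and the group coefficients? And does retraining come closer to it? We find that deletion with an adjusted intercept is already optimal in the worst case, while retraining can be worse by an unbounded factor.

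We work with populations rather than samples, and assume bounded features and a correctly specified logistic model with additive group offsets. Our **contributions** in this setting are the following:

- We determine the worst-case accuracy loss of the best unaware classifier exactly, for all shares and offsets. For two groups, we also find the best possible rate of exchange between accuracy and signed disparate impact.
- We bound the loss from retraining, and prove the bound sharp as the offsets tend to zero. For two groups, its form changes at a minority share of $1/4$. We also find the exact asymptotics for a fixed offset and a vanishing share $\pi$.
- For small $\pi$, we construct a three-point population on which retraining reverses every decision in the majority and none in the minority. Linear models trained with any classification-calibrated convex loss lose order $\sqrt\pi$ there.
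- We fix the features of both groups, subject to a rank condition and a density condition in the majority. As $\pi\to0$, we determine to leading order how many decisions retraining can change once irrelevant features are added.

The **structure** of the paper follows the two procedures. After reviewing related work in Section 2, we treat deletion in Section 3 and retraining in Sections 4 and 5. Section 6 discusses magnitudes and Section 7 concludes. All proofs are in Appendix A.

## 2 Related work

### 2.1 Unawareness and its cost

The closest result is Proposition 6 of [1], which we sharpen to its optimal form. The proposal to fit with the protected attribute and neutralise it afterwards is due to Pope and Sydnor [2], who wanted to stop other features from acting as proxies. We show that a procedure of this kind is also minimax optimal for accuracy.

Group-specific thresholds are known to trace the optimal trade-off between accuracy and disparate impact [3, 4, 5], and optimal unaware rules have been characterised for a given distribution [4, 6]. Our Proposition 2 uses the Lagrangian argument of these works. Khani and Liang [7] show that removing a feature can harm overparameterised linear regression. More recent work computes the squared-error cost of residualising the features [8] or removing the mean group gap [9]. These results do not give the worst-case classification loss for prescribed shares and offsets.

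### 2.2 Model multiplicity and convex losses

Black et al. [10] and Höltgen and Oliver [1] bound the disagreement between classifiers in terms of their accuracy. We ask how much disagreement retraining itself can produce.

The *orders* of our upper bounds for retraining follow from standard comparison inequalities [11, 12]. Arguments that confine a refitted model to a ball are also familiar from sensitivity analysis [13]. Our contribution is the optimal constants and the matching constructions.

Long and Servedio [14] show that random label noise can defeat convex potential boosters, and our three-point example is in that spirit. Ji et al. [15] show that LR can have error of order $\sqrt{\mathrm{OPT}}$ under adversarial label noise, where $\mathrm{OPT}$ is the error of the best halfspace. In our examples the labels are exactly logistic. The only misspecification is the prescribed offset that FtU removes.

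## 3 Deleting the attribute is optimal in the worst case

Let $Z$ be a bounded random feature vector and $Y\in\{0,1\}$ a label. The group $G\in\{1,\dots,k\}$ takes the value $j$ with probability $\pi_j>0$. Fix offsets $c_1,\dots,c_k$, not all equal, and write $C=c_G$. A *logistic population* with these shares and offsets satisfies

$$p:=P(Y=1\mid Z,G)=\sigma(h),\qquad h=S+C,$$

where $\sigma(x)=1/(1+e^{-x})$ and $S$ is an affine function of $Z$. The dependence between $Z$ and $G$ is arbitrary.

The aware LR classifier $F=\mathbb 1[h\ge0]$ is Bayes optimal. We identify a randomised classifier $H$ with its acceptance probability, and call it *unaware* if it depends only on $Z$. Since $2p-1=\tanh(h/2)$, its accuracy loss is

$$\ell(H):=Acc(F)-Acc(H)=\mathbb E\big[\,|\tanh(h/2)|\cdot|H-F|\,\big].\tag{1}$$

Deleting the offsets and adjusting the intercept gives the unaware classifiers $F_t=\mathbb 1[S\ge t]$.

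### 3.1 General case

Unawareness is costly when people share their features but need opposite decisions. For masses $x,y\ge0$ from two groups whose offsets differ by $c>0$, the largest cost of such a clash is

$$\kappa_c(x,y):=\max_{0\le s\le c}\min\Big\{x\tanh\frac s2,\ y\tanh\frac{c-s}2\Big\}.\tag{2}$$

We divide the population into clashing pairs in the most costly way:

$$\kappa:=\max\Big\{\sum_{i,j:\,c_i>c_j}\kappa_{c_i-c_j}(m_{ij},m_{ji})\ :\ m_{ij}\ge0,\ \sum_{j\ne i}m_{ij}\le\pi_i\ \text{ for all }i\Big\}.\tag{3}$$

**Proposition 1 (Exact Cost of Unawareness).** *Fix the shares and offsets.*

1. *In every logistic population, some $t$ satisfies $\ell(F_t)\le\kappa$.*
2. *There is a finitely supported logistic population with one feature in which every unaware classifier, randomised or not, has $\ell(H)\ge\kappa$.*

*Moreover, $\kappa\le\frac12\min_t\|C-t\|_1$.*

Thus no model class has a better worst-case guarantee than a search over the intercept.

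### 3.2 Special case: Two groups

In the *two-group setting*, group $\mathcal A$ has offset $0$, while group $\mathcal B$ has offset $-c<0$ and share $\pi$. Let $t^*\in(0,c)$ be the point at which the two terms in (2) agree, for $(x,y)=(1-\pi,\pi)$. Then

$$\kappa=(1-\pi)\tanh\frac{t^*}2=\pi\tanh\frac{c-t^*}2,\qquad \operatorname{artanh}\frac\kappa{1-\pi}+\operatorname{artanh}\frac\kappa\pi=\frac c2.\tag{4}$$

In particular, $\kappa\le\pi\tanh(c/2)$ and $\kappa\le c\pi(1-\pi)/2$. As in [1], the signed disparate impact is $\mathsf{DI}(H)=\mathbb E[H\mid\mathcal A]-\mathbb E[H\mid\mathcal B]$.

**Proposition 2 (Optimal Rate of Exchange).** *In every two-group logistic population,*

$$\ell(F_{t^*})\le\kappa\cdot\big(\mathsf{DI}(F)-\mathsf{DI}(F_{t^*})\big).\tag{5}$$

*Every classifier $H$, aware or not, with $Acc(H)\ge Acc(F_{t^*})$ has $\mathsf{DI}(H)\ge\mathsf{DI}(F_{t^*})$. For each $c$ and $\pi$, there is a population in which no unaware classifier satisfies (5) with a smaller constant.*

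The threshold $t^*$ depends only on $c$ and $\pi$, and need not be the one from Proposition 1. Because $\mathsf{DI}$ is signed, a reduction can carry it past zero.

We can now compare with the **previous bound**. Proposition 6 of [1] gives (5) for $F_0$, with the constant $2\sigma(c)\pi$. For the values $c=0.86$ and $\pi=0.48$ reported there, this is about $0.67$. The optimal constant is $\kappa\approx0.106$.

## 4 Retraining can cost far more

Let $g$ minimise the expected logistic loss over affine functions of $Z$, and let $F'=\mathbb 1[g\ge0]$ be the retrained classifier. As $p$ is bounded away from $0$ and $1$, the loss is coercive and strictly convex in $g$. Hence $g$ exists, is almost surely unique, and is characterised by

$$\mathbb E[r]=0,\quad \mathbb E[rZ]=0,\qquad\text{where } r:=\sigma(h)-\sigma(g).\tag{6}$$

Let $W$ be the supremum of $\ell(F')$ over all logistic populations with the given shares and offsets.

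### 4.1 Matching upper and lower bounds

Write $\Delta=\max_jc_j-\min_jc_j$ and

$$K:=\frac14\min_{t\in\mathbb R}\big(\|C-t\|_1+\|C-t\|_2\big).$$

**Proposition 3 (Cost of Retraining).** *For all shares and offsets,*

$$\frac{\tanh(\Delta/2)}{\Delta/2}\,K\ \le\ W\ \le\ K.$$

*The lower bound already holds for the supremum over finitely supported populations with two features.*

In particular, $W/K\to1$ as $\Delta\to0$. The unavoidable cost $\kappa$ is controlled by the mean absolute deviation of the offsets. For bounded $\Delta$, the cost of retraining has the order of their standard deviation, which is much larger when a group is rare.

The upper bound rests on the following lemma, which does not need a correct model.

**Lemma 1.** *Let $(Z,G,Y)$ have any distribution with $Z$ bounded. Suppose that $h=S+C$ and $g$ are the logits of an aware and an unaware LR fit. Both have an unpenalised intercept and the same finite convex penalty, possibly zero, on the coefficients of $Z$. The offsets may be penalised separately. Then $r=\sigma(h)-\sigma(g)$ satisfies*

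$$\mathbb E[r]=0,\qquad \mathbb E[r(h-g)]\le\mathbb E[rC],\qquad \mathbb E|r|\le K/2.$$

For two groups the bound has a closed form.

**Corollary 1.** *In the two-group setting with $\pi\le1/2$,*

$$K=\begin{cases}c(\pi+\sqrt\pi)/4&\text{if }\pi\le1/4,\\ c\,\pi(1-\pi)&\text{if }1/4\le\pi\le1/2.\end{cases}$$

*For every $c>0$ and $\pi\le1/4$, we have $W/\kappa\ge(1+\pi^{-1/2})/2$.*

For rare groups we can close the gap in Proposition 3 at every fixed $c$. Define

$$b(x):=\max_{0\le v\le c}(c-v)\big(\sigma(x+v)-\sigma(x)\big),\qquad b^*:=\max_x b(x)=\max_{0\le v\le c}(c-v)\tanh\frac v4.$$

The last equality holds because $\sigma(x+v)-\sigma(x)$ is largest at $x=-v/2$.

**Proposition 4 (Square-Root Law).** *In the two-group setting, for fixed $c>0$ and $\pi\to0$,*

$$W=(1+o(1))\sqrt{b^*\pi}.$$

### 4.2 A lower bound for convex losses

A loss of order $\sqrt\pi$ must fall mostly on the majority. The following example shows how this happens.

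**Example 1.** Fix $c>0$ and $\theta>0$ with $\theta^2<(c/4)\tanh(c/4)$. Put $u=\theta\sqrt\pi$ and $\delta=\pi\tanh(c/4)/(1-\pi)$. There is a single feature, $Z=S$. Half of $\mathcal A$ lies at each of the two points $z_\pm=2\operatorname{artanh}(\delta\pm u)$. All of $\mathcal B$ lies at $c/2$.

For small $\pi$, the minority has a high feature value and a low label rate. Once the group is hidden, this reverses the fitted slope, as in Simpson's paradox.

**Proposition 5 (Lower Bound for Convex Losses).** *In Example 1, the following hold for all sufficiently small $\pi$.*

1. *Let $\varphi$ be convex and differentiable at $0$, with $\varphi'(0)<0$. If an affine function $q$ satisfies $\mathbb E\,\varphi((2Y-1)q(Z))\le\varphi(0)$, then*
$$\ell(\mathbb 1[q\ge0])\ge(1-\pi)(u-\delta)/2=(\theta/2+o(1))\sqrt\pi.$$
2. *The retrained LR classifier reverses every decision in $\mathcal A$ and none in $\mathcal B$. It has $\ell(F')=(1-\pi)\theta\sqrt\pi$ and $\mathsf{DI}(F')=\mathsf{DI}(F)=1/2$.*

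The first part covers minimisers of the hinge, squared and exponential losses, with any penalty that is smallest at the zero function. The second part shows that (5) fails for retraining with every finite constant.

## 5 Model multiplicity for a given aware model

In Example 1, almost everyone lies close to the decision threshold. We now show that the effect persists when the aware model and its predictions are fixed in advance. Following [1], we measure multiplicity by the disagreement $d(F,F')=P(F\ne F')$.

In the two-group setting, fix $c$, the affine score $S$, and the distribution of $Z$ within each group. Only $\pi$ varies. We make two assumptions:

- **(A1)** Within $\mathcal A$, the vector $Z$ is not concentrated on a hyperplane.
- **(A2)** For some $M>0$, we have $P(|p-\frac12|\le\tau\mid\mathcal A)=(2M+o(1))\tau$ as $\tau\to0$.

Assumption (A2) holds if the majority's predictions have a density that is continuous and equal to $M$ at $1/2$. Let $\bar b=\mathbb E[b(h)\mid\mathcal B]>0$.

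An *irrelevant extension* adds bounded features to $Z$ while keeping the label probability, given all features and the group, equal to $\sigma(h)$. It may depend on $\pi$, and it leaves every aware prediction unchanged.

**Proposition 6 (Cube-Root Law).** *Assume (A1) and (A2). As $\pi\to0$, the suprema over all irrelevant extensions satisfy*

$$\sup d(F,F')=(1+o(1))\big(3M^2\bar b\,\pi\big)^{1/3},\qquad \sup\ell(F')=\big(\tfrac12+o(1)\big)\big(9M\bar b^2\pi^2\big)^{1/3}.$$

*A single added feature, bounded by $c$ in absolute value, attains both asymptotically.*

By comparison, the deleted model $F_0$ changes no decision in $\mathcal A$. It therefore has $d(F,F_0)\le\pi$ in every extension.

## 6 Discussion: The size of the gap

The table evaluates (4) and Proposition 3 at the coefficient $c=0.86$, which [1] reports for sex on the ACS Income data. Entries are percentage points of accuracy.

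| Share $\pi$ | Unavoidable cost $\kappa$ | Cost of retraining $W$ |
|---|---|---|
| 0.48 | 10.6 | between 20.2 and 21.5 |
| 0.10 | 3.70 | between 8.43 and 8.95 |
| 0.01 | 0.40 | between 2.22 and 2.37 |
| 0.001 | 0.040 | between 0.66 and 0.71 |

These are worst cases, so they are consistent with the small losses observed in [1]. They show that such observations cannot be explained by the coefficient and the group shares alone. Proposition 6 shows further that knowing all aware predictions does not restore a guarantee of order $\pi$. Its adverse feature is chosen as a function of $\pi$, and we make no claim about how often such features occur in practice.

## 7 Conclusion

For logistic populations, the accuracy guarantee of [1] can be improved to the constant $\kappa$ and no further. Deletion with an adjusted intercept reaches this limit. Retraining has a different worst case, which for a rare group is of order $\sqrt\pi$ rather than $\pi$.

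Two questions remain open. One is a closed form for $W$ outside the limits $\Delta\to0$ and $\pi\to0$. The other is whether a computationally efficient learner can come within a constant factor of $\kappa$ without seeing the protected attribute even during training.

## Ethical considerations

Our bounds concern accuracy on recorded labels, which may themselves reflect discrimination. Deletion also requires protected data during training, which carries privacy risks. Neither procedure makes a decision system fair by itself.

## A Proofs

### A.1 Results in Section 3

**Proof of Proposition 1 (Exact Cost of Unawareness).**

*Lower bound.* Let $Z=S$ and take a maximiser $(m_{ij})$ of (3). For each pair with $c_i>c_j$ and $m_{ij},m_{ji}>0$, let $s_{ij}$ be the maximiser in (2). The two terms in (2) agree there. Place mass $m_{ij}$ of group $i$ and mass $m_{ji}$ of group $j$ at $Z=s_{ij}-c_i$. Place any unused mass at $0$.

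By (1), rejecting such a pair costs $\kappa_{c_i-c_j}(m_{ij},m_{ji})$, and accepting it costs the same. Summing over the pairs gives $\ell(H)\ge\kappa$ for every unaware $H$.

*Upper bound.* The function $\kappa_c$ is continuous and positively homogeneous. The set

$$\{\kappa_c\ge1\}=\{x,y>1:\ \operatorname{artanh}(1/x)+\operatorname{artanh}(1/y)\le c/2\}$$

is convex, because $\operatorname{artanh}(1/x)$ is convex for $x>1$. For $v,v'$ in the open quadrant, $(v+v')/(\kappa_c(v)+\kappa_c(v'))$ is a convex combination of $v/\kappa_c(v)$ and $v'/\kappa_c(v')$. Hence $\kappa_c$ is superadditive there, and by continuity on the closed quadrant.

Let $\kappa(m)$ be the value of (3) with the shares replaced by $m\in[0,\infty)^k$. This function is superadditive and positively homogeneous, hence concave. Let $u$ be a supergradient at the interior point $\boldsymbol\pi=(\pi_1,\dots,\pi_k)$. The supergradient inequalities at $0$ and $2\boldsymbol\pi$ give $u\cdot\boldsymbol\pi=\kappa$. Therefore $\kappa(m)\le u\cdot m$ for all $m\ge0$, and in particular $u\ge0$.

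Put $a_j(s)=\tanh((s+c_j)/2)$, and suppose that $a_i(s)>0>a_j(s)$. Evaluating (2) at $s+c_i$ gives $\kappa_{c_i-c_j}(1/a_i(s),1/|a_j(s)|)\ge1$. Thus

$$\frac{u_i}{a_i(s)}+\frac{u_j}{|a_j(s)|}\ge1.\tag{7}$$

Define the nondecreasing function

$$Q(s)=\max\Big(\{0\}\cup\big\{1-u_i/a_i(s):\ a_i(s)>0\big\}\Big)\in[0,1].$$

For all $j$ and $s$, writing $x^+$ and $x^-$ for positive and negative parts,

$$a_j(s)^+\,(1-Q(s))+a_j(s)^-\,Q(s)\le u_j.\tag{8}$$

This follows from the definition of $Q$ if $a_j(s)>0$, from (7) if $a_j(s)<0$, and from $u_j\ge0$ otherwise. Since $a_j$ is continuous, (8) still holds after we replace $Q$ by its right-continuous version.

Let $U$ be uniform on $(0,1)$. As $S$ is bounded, each realisation of $\mathbb 1[Q(S)\ge U]$ is a classifier $F_t$. By (1) and (8), its loss averaged over $U$ is at most $\sum_j\pi_ju_j=\kappa$. So some $t$ has $\ell(F_t)\le\kappa$.

*The last claim.* The classifiers $F_{-t}$ and $F$ differ only where $|h|\le|C-t|$. Hence $\ell(F_{-t})\le\frac12\|C-t\|_1$. Apply this to the population from the lower bound. ∎

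**Proof of Proposition 2 (Optimal Rate of Exchange).** By (4), every classifier $H$ satisfies

$$\begin{aligned}Acc(H)-\kappa\,\mathsf{DI}(H)=\mathbb E[1-p]&+\mathbb E\Big[H\,\mathbb 1_{\mathcal A}\Big(\tanh\frac S2-\tanh\frac{t^*}2\Big)\Big]\\&+\mathbb E\Big[H\,\mathbb 1_{\mathcal B}\Big(\tanh\frac{S-c}2-\tanh\frac{t^*-c}2\Big)\Big].\end{aligned}$$

Both differences have the sign of $S-t^*$, so $F_{t^*}$ maximises this expression. Comparison with $F$ gives (5), and comparison with a general $H$ gives the second claim.

Finally, let $Z=S=t^*$ be constant. Then $\mathsf{DI}(F)=1$, while every unaware $H$ has $\mathsf{DI}(H)=0$ and $\ell(H)=\kappa$. ∎

### A.2 Results in Section 4

Since $\sigma$ is increasing and $\frac14$-Lipschitz, we have the pointwise inequality

$$r(h-g)\ge4r^2.\tag{9}$$

**Proof of Lemma 1.** Let $w,w'$ be the coefficients of $Z$ in the two fits, and let $\Omega$ be the penalty. Optimality of the intercepts gives $\mathbb E\sigma(h)=\mathbb EY=\mathbb E\sigma(g)$, so $\mathbb Er=0$. Optimality of the coefficients gives

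$$\mathbb E[(Y-\sigma(h))Z]\in\partial\Omega(w),\qquad\mathbb E[(Y-\sigma(g))Z]\in\partial\Omega(w').$$

Monotonicity of $\partial\Omega$ yields $\mathbb E[r\,(w-w')\cdot Z]\le0$. The function $h-g-C$ differs from $(w-w')\cdot Z$ by a constant, which proves the second claim.

Let $D=C-t$ for any $t$. By (9), $4\mathbb Er^2\le\mathbb E[rD]$. Completing the square gives $\|r-D/8\|_2\le\|D\|_2/8$. Hence

$$\|r\|_1\le\|D/8\|_1+\|r-D/8\|_2\le\tfrac18\big(\|D\|_1+\|D\|_2\big).$$

Minimising over $t$ proves the third claim. ∎

**Proof of Proposition 3 (Cost of Retraining).** Where $F\ne F'$, we have $|2p-1|\le2|r|$. So (1) and Lemma 1 give $W\le K$. The lower bound takes three steps.

*Step 1: an extremal residual.* Let $t$ attain the minimum in $K$. Put $D=C-t$ and $N=\|D\|_2>0$. The point $t$ lies between the smallest and the largest offset, so $|D|\le\Delta$ and $N\le\Delta$. With $\operatorname{sign}0=0$, optimality of $t$ means that

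$$\big|\,\mathbb E\operatorname{sign}D+\mathbb ED/N\,\big|\le P(D=0).$$

By randomising on $\{D=0\}$, we can therefore choose $\zeta\in\{-1,1\}$ with $\zeta D=|D|$ and $\mathbb E\zeta=-\mathbb ED/N$. Then $\eta_0=(D+N\zeta)/4$ satisfies

$$\mathbb E\eta_0=0,\qquad\mathbb E|\eta_0|=K,\qquad0<|\eta_0|\le\frac\Delta2,\qquad2\mathbb E\eta_0^2=\mathbb E[\eta_0D]=\frac{N^2+N\|D\|_1}4.$$

*Step 2: a score that is uncorrelated with the label.* For $0<\lambda<1/\max|\eta_0|$, let

$$\Phi(\lambda)=\mathbb E\big[\eta_0\,(2\operatorname{artanh}(\lambda\eta_0)-D)\big].$$

Put $\lambda_0=\tanh(\Delta/2)/(\Delta/2)$. Concavity of $\tanh$ on $[0,\infty)$ gives $\lambda_0|\eta_0|\le\tanh|\eta_0|$. Hence $\Phi(\lambda_0)\le2\mathbb E\eta_0^2-\mathbb E[\eta_0D]=0$.

The function $\Phi$ is continuous. It tends to infinity at the right end of its domain, since $\eta_0$ takes finitely many values. So it has a root $\lambda\ge\lambda_0$. Set

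$$\eta=\lambda\eta_0,\qquad h=2\operatorname{artanh}\eta,\qquad S=h-C.$$

Then $\sigma(h)=(1+\eta)/2$ and $\mathbb E\eta=\mathbb E[\eta S]=0$, while $\mathbb E|\eta|\ge\lambda_0K$.

*Step 3: reversing the decisions.* Fix $\delta\in(0,1)$. Let $\xi$ be independent of $(G,\zeta)$, equal to $-1$ with probability $1-\delta$ and to $(1-\delta)/\delta$ otherwise. Since $\mathbb E\xi=0$, the variable $V=\xi\eta$ is orthogonal to $1$, $S$ and $\eta$.

For a parameter $\alpha$, take the features $Z=(S,V+\alpha\eta)$ and draw $Y$ with probability $\sigma(S+C)$. Write $x_\alpha=(1,S,V+\alpha\eta)$, omitting the middle coordinate if $S$ is constant. For $g=\beta\cdot x_\alpha$, condition (6) reads

$$\Psi(\beta,\alpha):=\mathbb E\Big[\Big(\frac{1+\eta}2-\sigma(\beta\cdot x_\alpha)\Big)x_\alpha\Big]=0.$$

At $(0,0)$ we have $\Psi=0$ and $\partial_\alpha\Psi=(0,0,\mathbb E\eta^2/2)$. The matrix $\partial_\beta\Psi=-\frac14\mathbb E[x_0x_0^\top]$ is invertible and block diagonal, with the last coordinate forming its own block. The implicit function theorem gives

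$$g=\frac{2\alpha\,\mathbb E\eta^2}{\mathbb EV^2}\,V+O(\alpha^2),$$

uniformly on the finite support. As $V$ never vanishes, $g$ has the sign of $V$ for small $\alpha>0$. Then $F'\ne F$ exactly when $\xi=-1$, and $\ell(F')=(1-\delta)\mathbb E|\eta|\ge(1-\delta)\lambda_0K$. Let $\delta\to0$. ∎

**Proof of Corollary 1.** After rescaling $t$, we have $K=\frac c4\min_{0\le t\le1}\psi(t)$ for the convex function

$$\psi(t)=\pi+(1-2\pi)t+\sqrt{\pi(1-\pi)+(t-\pi)^2}.$$

The derivative $\psi'(0)=1-2\pi-\sqrt\pi$ is nonnegative exactly when $\pi\le1/4$. In that case the minimum is $\psi(0)=\pi+\sqrt\pi$. Otherwise $\psi'$ vanishes at $t=2\pi-\frac12$, where $\psi=4\pi(1-\pi)$.

For $\pi\le1/4$, Proposition 3 gives $W\ge\tanh(c/2)(\pi+\sqrt\pi)/2$. Divide by $\kappa\le\pi\tanh(c/2)$. ∎

**Proof of Proposition 4 (Square-Root Law).**

*Upper bound.* On $\mathcal B$, write $v=g-h$. Then

$$r\,(C-h+g)=(c-v)\big(\sigma(h+v)-\sigma(h)\big)\le b(h),$$

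because the product is nonpositive for $v\notin[0,c]$. Lemma 1 and (9) give

$$4\,\mathbb E[r^2\mathbb 1_{\mathcal A}]\le\mathbb E[r(h-g)\mathbb 1_{\mathcal A}]\le\pi\,\mathbb E[b(h)\mid\mathcal B].\tag{10}$$

By the Cauchy–Schwarz inequality, $\ell(F')\le2\mathbb E[|r|\mathbb 1_{\mathcal A}]+\pi\le\sqrt{b^*\pi}+\pi$.

*Lower bound.* It suffices to specify a finitely supported triple $(G,h,g)$ with

$$\mathbb Er=\mathbb E[rg]=\mathbb E[r(h-C)]=0.\tag{11}$$

Indeed, by (6), $g$ is then the retrained logit for the features $Z=(h-C,g)$.

Let $v$ attain $b^*$ and put $\rho=\tanh(v/4)$. For small $\pi$, define $h_\pi$ by $\sigma(h_\pi)=\sigma(v/2)+\rho\sqrt\pi$, and let $m=1-\pi-\sqrt\pi$. For small $x>0$, define $\delta=\delta(x)\in(0,1)$ by

$$(1-\delta)\,x^2\big(\sigma(x)-\sigma(-x^2)\big)=\delta\,\frac x2\big(\sigma(x)-\sigma(x/2)\big).$$

The function $\delta(x)$ is continuous and is $O(x)$. We use the following points.

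| Group | Mass | $(h,g)$ |
|---|---|---|
| $\mathcal B$ | $\pi$ | $(-v/2,\ v/2)$ |
| $\mathcal A$ | $\sqrt\pi$ | $(h_\pi,\ v/2)$ |
| $\mathcal A$ | $m(1-\delta)/2$ each | $\pm(x,\ -x^2)$ |
| $\mathcal A$ | $m\delta/2$ each | $\pm(x,\ x/2)$ |

The first two rows cancel in both $\mathbb Er$ and $\mathbb E[rg]$. The last two rows contribute zero to $\mathbb Er$ by symmetry, and zero to $\mathbb E[rg]$ by the choice of $\delta$. Finally,

$$\mathbb E[r(h-C)]=-\pi\rho\,(c-v/2-h_\pi)+mJ(x),$$

where

$$J(x)=x\Big[(1-\delta)\big(\sigma(x)-\sigma(-x^2)\big)+\delta\big(\sigma(x)-\sigma(x/2)\big)\Big].$$

The function $J$ is continuous, with $J(x)\sim x^2/4$ as $x\to0$. Also $\rho(c-v/2-h_\pi)\to b^*$ as $\pi\to0$. By the intermediate value theorem, (11) holds for some $x=(2+o(1))\sqrt{b^*\pi}$. The decisions in the third row are reversed, so

$$\ell(F')\ge m(1-\delta)\tanh(x/2)=(1+o(1))\sqrt{b^*\pi}.\qquad∎$$

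**Proof of Proposition 5 (Lower Bound for Convex Losses).** For small $\pi$ we have $z_-<0<z_+<c/2$, and $F$ accepts only the people at $z_+$. Let $\tilde Y=2Y-1$. Then $\mathbb E\tilde Y=(1-\pi)\delta-\pi\tanh(c/4)=0$, and

$$\mathbb E[\tilde YZ]=\pi\Big(2\theta^2-\frac c2\tanh\frac c4+o(1)\Big)<0.$$

*Part 1.* Let $w$ be the slope of $q$. By convexity,

$$\varphi(0)\ge\mathbb E\varphi(\tilde Yq(Z))\ge\varphi(0)+\varphi'(0)\,w\,\mathbb E[\tilde YZ].$$

Hence $w\le0$. The classifier therefore accepts $z_-$ or rejects $z_+$, and either mistake costs at least $(1-\pi)(u-\delta)/2$.

*Part 2.* By Part 1, the slope $w$ of $g$ is nonpositive. By (6), $\mathbb E\tanh(g/2)=\mathbb E\tilde Y=0$. If $w=0$, then $g=0$ and $\mathbb E[rZ]=\mathbb E[\tilde YZ]/2\ne0$, which contradicts (6). So $w<0$ and $g(z_-)>0>g(c/2)$.

Suppose that $g(z_+)\ge0$. Then $g(z_-)\ge|w|(z_+-z_-)$ and $|g(c/2)|\le|w|c/2$. Thus $|g(c/2)|\le L\,g(z_-)$, where $L=c/(2(z_+-z_-))$. For small $\pi$ we have $1\le L=O(\pi^{-1/2})$. Using $\mathbb E\tanh(g/2)=0$ and concavity of $\tanh$ on $[0,\infty)$,

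$$\frac{1-\pi}2\tanh\frac{g(z_-)}2\le\pi\tanh\frac{|g(c/2)|}2\le\pi L\tanh\frac{g(z_-)}2.$$

This is impossible for small $\pi$. Hence $F'$ accepts only the people at $z_-$, and the stated values follow. ∎

### A.3 Results in Section 5

**Proof of Proposition 6 (Cube-Root Law).** Write $\lambda=|p-\frac12|$ and $\tau=(3\bar b\pi/(8M))^{1/3}$. Let $\mathbb E_{\mathcal A}$ denote expectation within $\mathcal A$. Integration by parts in (A2) gives, as $y\to0$,

$$\mathbb E_{\mathcal A}\big[\lambda^j\,\mathbb 1[\lambda\le y]\big]=(1+o(1))\frac{2My^{j+1}}{j+1},\qquad j=0,1,2.\tag{12}$$

In particular, $\mathbb E_{\mathcal A}[4\lambda^2\mathbb 1[\lambda\le\tau]]=(1+o(1))\bar b\pi$. The two leading terms in the proposition equal $2M\tau$ and $2M\tau^2$.

*Upper bound.* In any extension, let $T=\{F\ne F'\}$. On $T$ we have $|r|\ge\lambda$, so (10) gives $\mathbb E_{\mathcal A}[4\lambda^2\mathbb 1_T]\le\bar b\pi/(1-\pi)$. As in Proposition 2 of [1], it is cheapest to flip the points closest to the threshold. Formally, for $j\in\{0,1\}$,

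$$\big(\lambda^j-\tau^{j-2}\lambda^2\big)\big(\mathbb 1_T-\mathbb 1[\lambda\le\tau]\big)\le0.$$

Taking expectations gives, uniformly over extensions,

$$\mathbb E_{\mathcal A}[\lambda^j\mathbb 1_T]\le\mathbb E_{\mathcal A}\big[\lambda^j\mathbb 1[\lambda\le\tau]\big]+\tau^{j-2}\,o(\pi)=(1+o(1))\frac{2M\tau^{j+1}}{j+1}.$$

Group $\mathcal B$ contributes at most $\pi=O(\tau^3)$ to either quantity. Therefore $d(F,F')\le(1+o(1))2M\tau$ and $\ell(F')\le(1+o(1))2M\tau^2$.

*Lower bound.* We construct the residual first and the feature afterwards. Fix $\epsilon\in(0,1)$ and now let $T=\mathcal A\cap\{\lambda\le(1-\epsilon)\tau\}$. Let $v(h)$ be the smallest maximiser in the definition of $b(h)$. For $1\le x\le x_1:=2(1-\epsilon)^{-3/2}$, put

$$r_0=\big(\sigma(h)-\sigma(h+v(h))\big)\mathbb 1_{\mathcal B}+x\big(p-\tfrac12\big)\mathbb 1_T.$$

By (12), $\mathbb E|r_0|=O(\tau^2)$. All estimates here and below are uniform in $x$. With $\tilde Z=(1,Z)$, define

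$$a=\mathbb E\big[\tilde Z\tilde Z^\top\mathbb 1_{\mathcal A\setminus T}\big]^{-1}\mathbb E[r_0\tilde Z],\qquad r=r_0-(a\cdot\tilde Z)\,\mathbb 1_{\mathcal A\setminus T}.$$

The matrix being inverted converges to $\mathbb E_{\mathcal A}[\tilde Z\tilde Z^\top]$, which is invertible by (A1). Hence $a=O(\tau^2)$, and by construction $\mathbb E[r\tilde Z]=0$. For small $\pi$, the values of $p-r$ lie in a fixed compact subinterval of $(0,1)$. We may therefore set $g=\sigma^{-1}(p-r)$.

The function $\Phi(x)=\mathbb E[r(h-g-C)]$ is continuous and has three contributions:

- Group $\mathcal B$ contributes exactly $-\bar b\pi$.
- On $\mathcal A\setminus T$, both $r$ and $h-g$ are $O(\tau^2)$. This contributes $O(\tau^4)=o(\pi)$.
- On $T$, both $p$ and $p-r$ tend to $\frac12$, so $r(h-g)=(4+o(1))x^2\lambda^2$. By (12), this contributes $(1+o(1))x^2(1-\epsilon)^3\bar b\pi$.

Thus $\Phi(1)<0<\Phi(x_1)$ for small $\pi$, and $\Phi$ has a root $x>1$.

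For this $x$, add the feature $V=h-g-C$. It is a function of $(Z,G)$, so the extension is irrelevant. It lies in $[0,c]$ on $\mathcal B$ and is $O(\tau)$ on $\mathcal A$, so $|V|\le c$ for small $\pi$. The function $g=S-V$ is affine in the extended features, and $r$ is orthogonal to $1$, $Z$ and $V$. By (6), $g$ is the retrained logit.

On $T$ we have $\sigma(g)-\frac12=(1-x)(p-\frac12)$, and (A2) implies $p\ne\frac12$ almost surely there. So almost every decision in $T$ is reversed. By (12),

$$d(F,F')\ge(1-\epsilon+o(1))\,2M\tau,\qquad\ell(F')\ge\big((1-\epsilon)^2+o(1)\big)\,2M\tau^2.$$

Letting $\epsilon$ tend to zero sufficiently slowly with $\pi$ completes the proof. ∎
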